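\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\newcommand{\cmael}{\textbf{CMAEL(CD)}}
\newcommand{\cc}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\DD}[1]{\mathbf{D}_{#1}}
\newcommand{\CC}[1]{\mathbf{C}_{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\up}[1]{#1^{\uparrow}}
\newcommand{\vp}{\varphi}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\fix}{\mathsf{fix}}
\newcommand{\trap}{\mathsf{trap}}

\begin{document}

\title{Optimal tableau-based procedures for the full coalitional
multiagent epistemic logic and its operator fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
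\maketitle

\begin{abstract}
We consider the epistemic logic \cmael, which has common and distributed
knowledge operators for all coalitions of agents. We decide
satisfiability of a formula of length $n$ with $N$ distinct atomic and
modal subformulae in time $2^N n^{O(1)}$ on a deterministic random access
machine. We prove, with no complexity assumption, that for some constant
$c$ no such machine achieves time $2^{N-c\sqrt N}n^{O(1)}$ when the agents
are part of the input. We also classify the fragments given by a fixed
finite set of operators. With operators ordered by inclusion of their
accessibility relations, satisfiability is \cc{NP}-complete if the set is
a chain, \cc{ExpTime}-complete if two incomparable members lie below a
third, and \cc{PSpace}-complete otherwise. The classification is extended
to all bounds on modal depth and on the number of atoms.
\end{abstract}

\section{Introduction}

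Reasoning about a distributed system often involves what a group of its
components would know after pooling their information, and what is public
among them. The logic \cmael\ expresses these notions by operators
$\DD{A}$ and $\CC{A}$ of \emph{distributed} and \emph{common} knowledge,
one of each for every coalition $A$ of agents.

Goranko and Shkatov~\cite{GS09} proposed a tableau procedure for this
logic. They stated a running time of $O(k^{2n^2})$, for $k$ agents and a
formula of size $n$, and concluded that satisfiability is
\cc{ExpTime}-complete. Ajspur, Goranko and Shkatov~\cite{AGS13} revised
the procedure, adding analytic cuts. W\'ang and {\AA}gotnes~\cite{WA13}
proved \cc{ExpTime}-completeness in the presence of public announcements.
Two questions remain: how much time satisfiability testing really takes,
and which combinations of coalitional operators make it
\cc{ExpTime}-hard. The purpose of this paper is to answer both.

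For the first question, let $N$ be the number of distinct atomic and modal
subformulae of the input. We give a procedure that runs in time
$2^Nn^{O(1)}$ on a random access machine (Theorem~\ref{thm:upper}). In the
parameters of~\cite{GS09} this is at most $2^n(kn)^{O(1)}$. We then show
that, when the agents are part of the input, the exponent of a
deterministic procedure cannot be lowered by more than $O(\sqrt N)$
(Theorem~\ref{thm:lower}). Thus the optimal base of the exponential is
exactly $2$. The corresponding statement for propositional logic is a
conjecture, whereas here no hypothesis is needed.

For the second question, order the operators by inclusion of their
accessibility relations, and call a \emph{fork} two incomparable operators
together with a third above both. We prove that satisfiability of formulae
whose operators contain no fork is in \cc{PSpace}, even when the agents
are part of the input (Theorem~\ref{thm:pspace}). Every fork gives
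\cc{ExpTime}-hardness. Theorem~\ref{thm:class} gives the complexity for
every fixed finite set of operators, every bound on modal depth and every
bound on the number of atoms. For instance, the logic of all $\CC{A}$ with
$|A|=2$ is in \cc{PSpace}, although its fixed point operators interact
through shared agents. On the other hand, the three operators $\DD{a}$,
$\DD{ab}$, $\DD{ac}$ are already \cc{ExpTime}-hard. So the \cc{PSpace}
bound for distributed knowledge, which is sometimes quoted for arbitrary
coalitions (see the concluding remarks of~\cite{HS04}), fails for three or
more \textbf{S5} agents unless $\cc{PSpace}=\cc{ExpTime}$. The upper
bounds and the classification also cover the \emph{common distributed
knowledge} operators of Baltag and Smets~\cite{BS20}.

Several entries of the classification are classical. Halpern and
Moses~\cite{HM92} treat individual knowledge together with the group
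operators for the set of all agents. Halpern~\cite{Hal95} studies bounds
on depth and atoms, and Demri~\cite{Dem98} studies nested equivalence
relations. Our hardness proof for forks uses the top operator as a
universal modality, whose effect on complexity is familiar from
Spaan~\cite{Spa93}. The first of our procedures is Pratt's elimination
method~\cite{Pra79}, implemented with the dynamic connectivity structure
of~\cite{HLT01}. Deriving a time lower bound from alternating machines and
a hierarchy theorem goes back to Fischer and Ladner~\cite{FL79}. To make
that bound tight on random access machines we adapt the read-once memory
and online routing of Heath, Kolesnikov and Ostrovsky~\cite{HKO23} and
Heath~\cite{Hea23}. To our knowledge, the optimal exponent for \cmael, the
\cc{PSpace} procedure for fork-free formulae and the general
classification are new.

Section~\ref{sec:syntax} defines the logic and its fragments.
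Sections~\ref{sec:hintikka} and~\ref{sec:equiv} reduce satisfiability to
the existence of a Hintikka structure. Section~\ref{sec:tableaux}
describes two tableau procedures, and Section~\ref{sec:complexity} proves
them correct and establishes the upper and lower bounds. Two examples
appear in the Appendix.

\section{Syntax and semantics of \cmael\ and its fragments}
\label{sec:syntax}

Let $\Sigma$ be a finite non-empty set of \emph{agents}. A
\emph{coalition} is a non-empty subset of $\Sigma$. An \emph{operator} is
a non-empty set of coalitions, none of which contains another. Formulae
are given by
\[ \vp := p \mid \neg\vp \mid (\vp_1\wedge\vp_2) \mid [X]\vp , \]
where $p$ is one of the atoms $p_1,p_2,\ldots$ and $X$ is an operator. We
write $\dia{X}$ for $\neg[X]\neg$ and call formulae of the form $[X]\vp$
\emph{modal}. The language of \cmael\ uses only the operators
\[ \DD{A}=\{A\} \qquad\text{and}\qquad \CC{A}=\{\{a\}\mid a\in A\}, \]
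for which we omit the square brackets. In subscripts we write $ab$ for
$\{a,b\}$. General operators express common distributed
knowledge~\cite{BS20}.

\begin{definition}
A \emph{pseudo-model} is a tuple $\mathcal M=(S,\{R_A\},V)$, where $S$ is a
non-empty set of states, $V$ assigns a set of atoms to each state, and for
each coalition $A$ the relation $R_A$ is an equivalence on $S$, with
$R_A\subseteq R_B$ whenever $B\subseteq A$. It is a \emph{model} if
$R_A=\bigcap_{a\in A}R_a$ for every $A$.
\end{definition}

For an operator $X$, let $R_X$ be the least equivalence relation that
contains $R_A$ for all $A\in X$. Then $[X]\vp$ is true at $s$ iff $\vp$ is
true throughout the $R_X$-class of $s$. Atoms and Boolean connectives have
their usual meaning. A formula is \emph{satisfiable} if it is true at some
state of a model. For \cmael\ this is the semantics of~\cite{GS09}.

Let $\up X$ be the set of coalitions that contain a member of $X$, and put
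$X\le Y$ iff $X\subseteq\up Y$. This is a partial order. If $A\in\up Y$
then $R_A\subseteq R_Y$, so $X\le Y$ implies $R_X\subseteq R_Y$. In
particular,
\[ \DD A\le\DD B \text{ iff } B\subseteq A,\quad
   \CC A\le\CC B \text{ iff } A\subseteq B,\quad
   \DD A\le\CC B \text{ iff } A\cap B\ne\emptyset, \]
and $\CC A\le\DD B$ iff $A$ and $B$ are the same singleton.

\begin{definition}
A \emph{signature} is a finite non-empty set $\Omega$ of operators. A
\emph{fork} in $\Omega$ consists of $X,Y,Z\in\Omega$ such that $X$ and $Y$
are incomparable and $X,Y\le Z$. An operator $X\in\Omega$ is
\emph{covered} if for every $A\in X$ there is $Y\in\Omega$ with
$A\in\up Y$ and $X\not\le Y$.
\end{definition}

A chain has no fork. It has no covered operator either: if $X$ were
covered, the largest $Y<X$ would satisfy $X\subseteq\up Y$. Hence every
signature is of exactly one of the following kinds.
\begin{center}
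\begin{tabular}{lll}
Kind & Condition & Example\\ \hline
I & chain & $\DD{ab},\DD a,\CC{ab}$\\
II & not a chain, no fork, no covered operator & $\DD b,\CC{ab},\CC{bc}$\\
III & no fork, some covered operator & $\CC{ab},\CC{bc},\CC{ac}$\\
IV & some fork & $\DD{ab},\DD{ac},\DD a$
\end{tabular}
\end{center}
A formula is \emph{fork-free} if the set of operators occurring in it has
no fork. For $0\le d\le\infty$ and $1\le v\le\infty$, let
$\SAT(\Omega,d,v)$ be the satisfiability problem for formulae with
operators from $\Omega$, modal depth at most $d$, and atoms $p_i$ with
$i\le v$.

Throughout, $\theta$ is the input formula, $\sub(\theta)$ is its set of
subformulae, and $n$ is its length with all coalitions written out. We
denote by $N$ the number of members of $\sub(\theta)$ that are atomic or
modal. Time is measured on deterministic random access machines (RAMs)
with logarithmic cost~\cite{CR73}. Up to factors polylogarithmic in the
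time bound $T$, these are equivalent to RAMs with $O(\log T)$-bit words.
For the less obvious direction, store each register as a list of bits,
attached to a binary trie of the addresses in use.

\section{Hintikka structures}
\label{sec:hintikka}

Our Hintikka structures differ from those of~\cite{GS09} in that their
relations are determined by the labels. Call $\Phi\subseteq\sub(\theta)$
\emph{closed} if it contains all subformulae of its members.

\begin{definition}
A \emph{type} is a function $t$ from a closed set $\dom(t)$ to $\{0,1\}$
that respects $\neg$ and $\wedge$, and such that $t([X]\vp)=1$ implies
$t(\vp)=1$. It is \emph{full} if $\dom(t)=\sub(\theta)$. An
\emph{eventuality} of $t$ is a modal formula to which $t$ gives the
value~$0$.
\end{definition}

There are at most $2^N$ types with a given domain. A \emph{restriction} of
a type always means its restriction to a closed set. For a coalition $A$,
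write $t\sim_A u$ if every formula $[Y]\vp$ with $A\in\up Y$ either lies
in neither domain, or lies in both and has the same value under $t$ and
$u$. This is an equivalence relation, and ${\sim_A}\subseteq{\sim_B}$
whenever $B\subseteq A$.

An \emph{$X$-path} is a finite non-empty sequence of types in which any
two consecutive members are related by $\sim_A$ for some $A\in X$. If
$X\le Y$, every $X$-path is a $Y$-path. If one member of a $Y$-path gives
a value to $[Y]\vp$, then all members give it that value.

\begin{definition}
Let $H$ be a set of types and $t\in H$. An eventuality $[X]\vp$ of $t$ is
\emph{realized in $H$} if an $X$-path within $H$ leads from $t$ to a type
$u$ with $u(\vp)=0$. The set $H$ is a \emph{Hintikka structure for
$\theta$} if all eventualities of its members are realized in $H$ and
$t(\theta)=1$ for some $t\in H$.
\end{definition}

A type \emph{occurs} in a pseudo-model $\mathcal M$ if it lists the truth
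values of the formulae in its domain at some state of $\mathcal M$.

\begin{lemma}\label{lem:occurs}
Let $t$ occur in $\mathcal M$ and let $[X]\vp$ be an eventuality of $t$.
Then an $X$-path leads from $t$ to a type $u$ with $u(\vp)=0$, and all its
members have domain $\dom(t)$ and occur in $\mathcal M$.
\end{lemma}

\begin{proof}
From a state of type $t$, a sequence of steps along relations $R_A$ with
$A\in X$ leads to a state where $\vp$ is false. If $A\in\up Y$, a step
along $R_A$ stays in one $R_Y$-class, and so preserves the truth value of
every formula $[Y]\psi$. Hence the types of these states form the required
path.
\end{proof}

\begin{lemma}\label{lem:truth}
If there is a Hintikka structure for $\theta$, then $\theta$ is true at a
state of a finite pseudo-model.
\end{lemma}

\begin{proof}
Take the Hintikka structure $H$ as the set of states, put $R_A={\sim_A}$,
and make $p$ true at $t$ iff $t(p)=1$. We show by induction on $\psi$
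that, if $\psi\in\dom(t)$, then $\psi$ is true at $t$ iff $t(\psi)=1$.
Only the case $\psi=[X]\vp$ needs an argument. The $R_X$-class of $t$
consists of the types joined to $t$ by $X$-paths in $H$. If $t(\psi)=1$,
every such $u$ has $u(\psi)=1$, and hence $u(\vp)=1$. If $t(\psi)=0$, some
such $u$ has $u(\vp)=0$. In both cases the inductive hypothesis applies.
\end{proof}

For a closed set $\Phi$, let $\Phi_X$ be the set of all subformulae of
those $[Y]\vp\in\Phi$ for which $X\le Y$. Let $t_X$ be the restriction of
$t$ to $\dom(t)_X$. The next lemma says that a search for an $X$-path may
discard everything outside $t_X$. If $X$ is covered, a single step may be
unable to discard all of it, but several steps suffice.

\begin{lemma}[Forgetting]\label{lem:forget}
For every type $t$ and operator $X$ there is an $X$-path from $t$ to $t_X$
that consists of restrictions of $t$.
\end{lemma}

\begin{proof}
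Remove the formulae of $\dom(t)\setminus\dom(t)_X$ one at a time, longest
first. Every intermediate domain is closed. If the formula removed is not
modal, the types before and after its removal are related by every
$\sim_A$. If it is $[Y]\vp$, then $X\not\le Y$. So there is
$A\in X\setminus\up Y$, and the two types are related by $\sim_A$.
\end{proof}

\section{Equivalence of models and pseudo-models}
\label{sec:equiv}

Models and pseudo-models are known to satisfy the same formulae
\cite{FHV92,GS09,BS20}. We include a short proof, in which unravelling is
replaced by counting traversed edges modulo~$2$. This is a simple instance
of a covering by a product with a group, as in~\cite{Ott04}.

\begin{lemma}\label{lem:cover}
A formula true at a state of a pseudo-model is true at a state of a model.
The model can be taken finite if the pseudo-model is finite.
\end{lemma}

\begin{proof}
Given $(S,\{R_A\},V)$, let $E$ be the set of triples $(s,B,s')$ with
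$sR_Bs'$. Write $+$ for symmetric difference. For finite $x\subseteq E$,
let $\partial x$ be the sum of the sets $\{s\}+\{s'\}$ over all
$(s,B,s')\in x$. The new states are the pairs $(s,x)$ with $s\in S$ and
$x\subseteq E$ finite, and $(s,x)$ has the valuation of $s$. Put
$(s,x)R'_A(s',x')$ iff
\[ \partial(x+x')=\{s\}+\{s'\}
   \text{ and the coalition of every triple in $x+x'$ contains $A$.} \]
As $\partial$ is additive, $R'_A$ is an equivalence relation. Clearly
$R'_A=\bigcap_{a\in A}R'_a$.

Suppose $(s,x)R'_A(s',x')$. Every triple in $x+x'$ joins two
$R_A$-equivalent states. Hence $\partial(x+x')$ meets each $R_A$-class in
an even number of states, and so $sR_As'$. Conversely, $sR_As'$ implies
$(s,x)R'_A(s',x+\{(s,A,s')\})$. Thus the projection onto $S$ is a
surjective bounded morphism for each $R_A$, and therefore for each $R_X$.
It follows that it preserves the truth of all formulae.
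\end{proof}

\begin{theorem}\label{thm:hintikka}
A formula is satisfiable iff there is a Hintikka structure for it.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:occurs}, the full types occurring in a model of $\theta$
form a Hintikka structure. Lemmas~\ref{lem:truth} and~\ref{lem:cover} give
the converse.
\end{proof}

The hardness proofs use the following construction. Let $E_1,E_2$ be
equivalence relations on a set with a valuation, and let $A_1,A_2$ be
coalitions. Define $R_B$ as the least equivalence relation containing
those $E_i$ for which $B\subseteq A_i$. This yields a pseudo-model, which
we say is obtained by \emph{labelling} $E_1,E_2$ with $A_1,A_2$. In it,
\begin{equation}\label{eq:label}
 R_X \text{ is generated by those $E_i$ for which } A_i\in\up X .
\end{equation}
If $X$ and $Y$ are incomparable, we may choose $A_1\in X\setminus\up Y$
and $A_2\in Y\setminus\up X$. Then $R_X=E_1$ and $R_Y=E_2$.

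\section{Tableaux for \cmael\ and its fragments}
\label{sec:tableaux}

\subsection{Overview of the two procedures}

Both procedures search for a Hintikka structure. The first applies to all
formulae: it starts with all full types and removes those with an
unrealized eventuality. There can be about $2^N$ removals, so recomputing
realization after each of them would take time about $4^N$. Since the
relations $\sim_A$ are symmetric, realization is a question of
connectivity in an undirected graph, and this can be maintained cheaply
under deletions.

The second procedure builds a tree of types, and shrinks their domains by
Lemma~\ref{lem:forget}. For fork-free formulae the tree has polynomial
height, so it can be explored in polynomial space.

\subsection{The elimination procedure}

In the \emph{construction phase} we list the set $T$ of all full types.
For every modal $\xi=[X]\vp$ in $\sub(\theta)$ we build an undirected
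graph $G_\xi$. Its vertices are a \emph{sink}, the types $t\in T$ with
$t(\xi)=0$, and the pairs $(A,K)$ where $A\in X$ and $K$ is a
$\sim_A$-class of such types. A type $t$ is adjacent to $(A,K)$ if
$t\in K$, and to the sink if $t(\vp)=0$. There are no other edges.

In the \emph{elimination phase} we apply the following rule for as long as
possible.

\smallskip\noindent
\textbf{Rule (E).} If $t\in T$ is a vertex of some $G_\xi$ and is not
connected to its sink, remove $t$ from $T$ and delete the edges at $t$ in
all the graphs.
\smallskip

The final tableau is \emph{open} if $t(\theta)=1$ for some remaining $t$.

\subsection{Tree tableaux}

The root of a tree tableau is labelled with a type. Every other node is
labelled with a pair $(t,X)$, where $t$ is a type and $X$ is the operator
of the eventuality for which the node was created. An eventuality $[Z]\vp$
of $t$ is \emph{inherited} at $(t,X)$ if $X\le Z$, and \emph{pending}
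otherwise. At the root, all eventualities are pending.

\smallskip\noindent
\textbf{Rule (T).} Given a node with type $t$ and a pending eventuality
$[Z]\vp$, choose a $Z$-path $u_0,\ldots,u_m$ of types with domain
$\dom(t)_Z$, such that $u_0=t_Z$, $u_m(\vp)=0$ and $m<2^N$. Add
$(u_0,Z),\ldots,(u_m,Z)$ as children of the node.

\begin{definition}
An \emph{open tree tableau} for $\theta$ is a finite tree whose root is a
full type giving $\theta$ the value $1$, and in which the children of each
node result from applying \textbf{(T)} once to each of its pending
eventualities.
\end{definition}

\section{Soundness, completeness, and complexity}
\label{sec:complexity}

\subsection{The upper bound for the full logic}

\begin{theorem}\label{thm:upper}
The elimination procedure ends with an open tableau iff $\theta$ is
satisfiable. It can be implemented in time $2^Nn^{O(1)}$, with the agents
part of the input.
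\end{theorem}

\begin{proof}
At every stage, an eventuality $\xi$ of $t\in T$ is realized in $T$ iff
$t$ is connected to the sink of $G_\xi$. So an open final tableau is a
Hintikka structure for $\theta$, and Theorem~\ref{thm:hintikka} applies.
Conversely, by Lemma~\ref{lem:occurs} and induction on the stages, no full
type occurring in a given model of $\theta$ is ever removed.

A full type is described by $N$ bits, and its $\sim_A$-class by a
subsequence of these bits. Hence the graphs have total size $2^Nn^{O(1)}$
and can be built within that time. Holm, de Lichtenberg and
Thorup~\cite{HLT01} give a deterministic data structure for a graph on $M$
vertices, initially without edges, that supports edge insertions, edge
deletions and connectivity queries in $O(\log^2M)$ amortized word
operations each. We keep each $G_\xi$ in such a structure, and also as
adjacency lists.

Initially, mark all vertices not connected to the sink of their graph, and
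put the marked types in a queue. Remove the queued types in turn, skipping
those already removed, and delete their edges one at a time. After each
deletion, ask whether each endpoint is still connected to the sink. If an
unmarked endpoint is not, traverse its component, mark its vertices and
queue its types.

A deletion splits a component into at most two parts, each containing an
endpoint. So the marked vertices remain exactly those not connected to the
sink, and \textbf{(E)} no longer applies when the queue is empty. A
traversed component was connected to the sink just before the deletion, so
each vertex and each edge takes part in at most one traversal. Each edge
is deleted at most once. The total time is therefore $2^Nn^{O(1)}$.
\end{proof}

\subsection{Upper bounds for fork-free formulae}

\begin{lemma}\label{lem:treesat}
If $\theta$ has an open tree tableau, then $\theta$ is satisfiable.
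\end{lemma}

\begin{proof}
Let $H$ consist of all restrictions of the types in the tableau. By
Theorem~\ref{thm:hintikka}, it suffices to show that all eventualities are
realized in $H$.

We first treat the types of nodes, by induction on the distance from the
root. Let $[Z]\vp$ be an eventuality of the type $t$ of a node. If it is
pending, follow the path of Lemma~\ref{lem:forget} from $t$ to $t_Z$, and
then the path chosen by \textbf{(T)}.

If it is inherited, the node is $(t,X)$ with $X\le Z$. Let $t'$ be the
type of its parent. Rule \textbf{(T)} and Lemma~\ref{lem:forget} provide
an $X$-path in $H$ from $t$ through $t'_X$ to $t'$. This is also a
$Z$-path, so $[Z]\vp$ is an eventuality of $t'$. By the inductive
hypothesis it is realized for $t'$, and hence for $t$.

Finally, consider the restriction of a node's type $t$ to a closed set
$\Phi$, and an eventuality $[Z]\vp\in\Phi$. Take a path realizing it for
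$t$, and restrict each member $u$ to $\Phi\cap\dom(u)$. This preserves the
relations $\sim_A$. As $\vp\in\Phi$, the new path realizes the eventuality
for the restriction.
\end{proof}

\begin{lemma}\label{lem:height}
Let $\theta$ have modal depth $d$ and operators from a signature $\Omega$
without forks. In any tree built by \textbf{(T)}, a branch has at most
$d\,|\Omega|$ nodes other than the root. If $\Omega$ is a chain, it has at
most $|\Omega|$ such nodes.
\end{lemma}

\begin{proof}
Let $(u,Z)$ be a child of $(t,X)$, and put $\Phi=\dom(t)$. Then
$\Phi=\Phi_X$ and $\dom(u)=\Phi_Z\subseteq\Phi$. Since $X\not\le Z$,
either $Z<X$ or the two operators are incomparable.

Suppose they are incomparable, and let $[Y]\psi\in\Phi$ with $Z\le Y$.
Then $X\not\le Y$, because there is no fork. Since $\Phi=\Phi_X$, the
formula $[Y]\psi$ must be a proper subformula of a modal formula in
$\Phi$. Hence the greatest modal depth in $\Phi_Z$ is smaller than that in
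$\Phi$.

Below the root, the greatest modal depth in the domain lies between $1$
and $d$ and never increases along a branch. While it stays constant, the
operators strictly decrease. In a chain they strictly decrease at every
step. Both bounds follow.
\end{proof}

\begin{theorem}\label{thm:pspace}
A fork-free formula is satisfiable iff it has an open tree tableau.
Satisfiability of fork-free formulae is in \cc{PSpace}, with the agents and
operators part of the input.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lem:treesat}. For the other, let $\theta$ be
true at a state of $\mathcal M$, and put the full type of that state at
the root. If $t$ occurs in $\mathcal M$, so does $t_Z$. By
Lemma~\ref{lem:occurs}, we can therefore always apply \textbf{(T)} with a
path of types occurring in $\mathcal M$. Removing repetitions from the
path ensures $m<2^N$. By Lemma~\ref{lem:height}, the resulting tree is
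finite.

A nondeterministic algorithm guesses the tableau depth first, and guesses
each path one type at a time. For each node on the current branch it
stores the label, the eventuality being treated, the latest type of the
path and an $N$-bit counter. Branches have length at most $n^2$. So the
space is polynomial, and Savitch's theorem
$\cc{NPSpace}=\cc{PSpace}$~\cite{Sav70} completes the proof.
\end{proof}

\begin{lemma}\label{lem:np}
$\SAT(\Omega,d,v)$ is in \cc{NP} if $\Omega$ is of kind I, or if $\Omega$
is of kind II and $d$ is finite, or if $d\le1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:treesat}, it suffices to find an open tree tableau of
polynomial size for each satisfiable $\theta$. We repeat the construction
in the preceding proof.

In the first two cases no $Z\in\Omega$ is covered. So there is $A\in Z$
such that $A\in\up Y$ implies $Z\le Y$ for all $Y\in\Omega$. The ends of
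any $Z$-path are then related by $\sim_A$, and each path can be replaced
by its two ends. Every node now has at most $2n$ children, and the height
is bounded by a constant by Lemma~\ref{lem:height}.

If $d\le1$, every modal formula in $\sub(\theta)_Z$ has an operator
$Y\ge Z$. Again the paths can be replaced by their ends, and the children
of the root have no pending eventualities.
\end{proof}

\begin{lemma}\label{lem:p}
Let $v$ be finite. If $d$ is finite or $\Omega$ is a chain, then
$\SAT(\Omega,d,v)$ is in \cc{P}.
\end{lemma}

\begin{proof}
It suffices to show that the fragment has finitely many formulae up to
equivalence. The class of a formula can then be computed from its
subformulae by a fixed finite table. For finite $d$, finiteness follows by
induction on $d$.

Let $\Omega$ be a chain $X_1<\cdots<X_h$. Define the $0$-\emph{colour} of
a state as its valuation on $p_1,\ldots,p_v$. For $1\le i\le h$, define
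its $i$-colour as the set of $(i-1)$-colours in its $R_{X_i}$-class. There
are finitely many tuples of colours. We check that having the same tuple
is a bisimulation between any two models.

Let $s,s'$ have the same tuple and let $sR_{X_i}u$. Then $u_i=s'$ has the
same $j$-colours as $u$ for all $j\ge i$. Suppose that $l\ge1$ and that
$u_l$ has the same $j$-colours as $u$ for all $j\ge l$. Its
$R_{X_l}$-class contains a state $u_{l-1}$ with the $(l-1)$-colour of $u$,
and all $j$-colours with $j\ge l$ are constant on that class. In this way
we reach $u_0$, which has the same tuple as $u$ and satisfies
$s'R_{X_i}u_0$.
\end{proof}

\subsection{Classification of the fragments}

We use the following conventions for space-bounded Turing machines. Once
the input is fixed, configurations are coded by bit strings of a fixed
length, and $c_0$ denotes the initial one. Accepting configurations are
called \emph{final}. Rejecting configurations, and strings that code no
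configuration, count as non-final configurations that are their own
successors.

In an alternating machine, each non-final configuration $x$ is existential
or universal and has successors $f_0(x)$ and $f_1(x)$. The machine accepts
if it has a finite accepting computation tree; other computations may be
infinite. A \emph{trap} is a set of non-final configurations that contains
both successors of each existential member and at least one successor of
each universal member. The configurations without a finite accepting tree
form the largest trap. Thus the machine does not accept iff $c_0$ belongs
to a trap.

A \emph{register} is a tuple of formulae, whose truth values at a state
are read as a bit string. For registers $x,y$, conditions such as $x=c_0$,
$y=f_e(x)$ and ``$x$ is final'' are expressed by Boolean combinations of
size polynomial in the input length and the space bound. To obtain these,
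distinguish cases by the control state, the head positions and the scanned
symbols. Put
\begin{align*}
\fix(X,x) &= \textstyle\bigwedge_{\psi\in x}
  \big((\psi\to[X]\psi)\wedge(\neg\psi\to[X]\neg\psi)\big),\\
\trap(x,\alpha_0,\alpha_1) &= (x\text{ is not final})\wedge
  (\alpha_0\vee\alpha_1)\wedge(x\text{ is existential}\to
  \alpha_0\wedge\alpha_1).
\end{align*}
By Lemma~\ref{lem:cover}, a pseudo-model is enough to show that a formula
is satisfiable.

\begin{lemma}\label{lem:covered}
If $\Omega$ has a covered operator, then $\SAT(\Omega,2,\infty)$ is
\cc{PSpace}-hard.
\end{lemma}

\begin{proof}
Let $X$ be covered. Choose a minimal set
$\{Y_1,\ldots,Y_r\}\subseteq\Omega$ such that $X\not\le Y_i$ for all $i$
and $X\subseteq\bigcup_i\up{Y_i}$. Then $r\ge2$. By minimality, for each
$i$ some $A_i\in X$ belongs to $\up{Y_i}$ and to no other $\up{Y_j}$.

Take a deterministic polynomial-space machine and an input. Let $f$ be the
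successor function. We may assume that there is a single final
configuration $c_1$, with $f(c_1)=c_1$. Write $x\approx y$ if $x=y$,
$y=f(x)$ or $x=f(y)$. Using disjoint registers of atoms $x_1,\ldots,x_r$,
let
\[ \theta=(x_1=c_0)\wedge\dia X(x_1=c_1)\wedge
   [X]\bigwedge_{i=1}^r\big(x_1\approx x_i\wedge\fix(Y_i,x_i)\big). \]

Suppose $\theta$ is true at $s$. Let $G$ be the set of configurations from
which $f$ eventually reaches $c_1$. At each state of the $R_X$-class of
$s$, either all the registers have values in $G$ or none does. A step
along $R_A$ with $A\in X$ is a step along some $R_{Y_i}$, so it preserves
one register. Hence the same alternative holds throughout the class. Since
$c_1\in G$, we get $c_0\in G$, and the machine accepts.

Conversely, suppose the machine accepts. Take as states the pairs $(x,y)$
with $x\approx y$, where $x_1$ has value $x$ and the other registers have
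value $y$. Let $E_1,E_2$ be equality of the first and of the second
coordinate, and label them with $A_1,A_2$. By~\eqref{eq:label},
$R_{Y_1}=E_1$, $R_{Y_2}=E_2$, the other $R_{Y_i}$ are the identity, and
$R_X$ contains $E_1\cup E_2$. Since
$(c,c)\,E_1\,(c,f(c))\,E_2\,(f(c),f(c))$ for every $c$, the formula
$\theta$ is true at $(c_0,c_0)$.
\end{proof}

\begin{lemma}\label{lem:fork}
If $\Omega$ has a fork, then $\SAT(\Omega,2,\infty)$ and
$\SAT(\Omega,\infty,1)$ are \cc{ExpTime}-hard.
\end{lemma}

\begin{proof}
Let $X,Y\le Z$ be a fork. Alternating polynomial space equals
\cc{ExpTime}~\cite{CKS81}, which is closed under complement. So it
suffices to express that $c_0$ belongs to a trap of a given alternating
polynomial-space machine. Using disjoint registers of atoms $x,y$, put
$\alpha_e=\dia X(y=f_e(x))$ and
\[ \theta=(x=c_0)\wedge[Z]\big(\fix(X,x)\wedge\fix(Y,y)\wedge
   \trap(x,\alpha_0,\alpha_1)\wedge\dia Y(x=y)\big). \]

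Suppose $\theta$ is true at $s$. The $R_Z$-class of $s$ is closed under
$R_X$ and $R_Y$. If a state in it satisfies $x=c$ and $\alpha_e$, then an
$R_X$-step leads to a state with $y=f_e(c)$, and a further $R_Y$-step to a
state with $x=f_e(c)$. So the values of $x$ in this class form a trap
containing $c_0$.

Conversely, let $W$ be such a trap. Take $W\times W$ as the set of states,
with the coordinates giving the values of $x$ and $y$. Let $E_1,E_2$ be
equality of the first and of the second coordinate, labelled so that
$R_X=E_1$ and $R_Y=E_2$. Then $\theta$ is true at $(c_0,c_0)$. This proves
the first claim.

For the second, use a single atom $q$ and put
\[ \tau^X_0=q\wedge[X]q,\qquad
   \tau^X_{i+1}=q\wedge\dia X(\neg q\wedge\dia Y\tau^X_i). \]
Define $\tau^Y_i$ by exchanging $X$ and $Y$, and let
$\mu=\tau^X_1\wedge\tau^Y_1$. Translate $\theta$ by sending the $i$-th
atom of $x$ to $\tau^X_{i+1}$ and the $i$-th atom of $y$ to
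$\tau^Y_{i+1}$ (for $i\ge1$), preserving the Boolean connectives, and
putting $([U]\psi)^*=[U](\mu\to\psi^*)$. The formula $\mu\wedge\theta^*$
has polynomial size. If it is satisfiable, the argument above, applied to
the states satisfying $\mu$, gives a trap containing $c_0$.

Given such a trap, we extend the structure $W\times W$. An \emph{$X$-tail}
of length $i\ge1$ on an $E_1$-class consists of new states
$u_i,w_{i-1},u_{i-1},\ldots,u_1,w_0$. The state $u_i$ joins the given
class. The sets $\{u_j,w_{j-1}\}$ are new $E_2$-classes. The set $\{w_0\}$
and the sets $\{w_j,u_j\}$ with $1\le j<i$ are new $E_1$-classes. Give
each original $E_1$-class an $X$-tail of length $1$, and one of length
$i+1$ for each $i$ such that the $i$-th bit of $x$ is $1$ on that class.
Symmetrically, attach $Y$-tails to the original $E_2$-classes according to
$y$. Make $q$ false exactly at the states $u_j$ of the tails, and label
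$E_1,E_2$ as before.

By induction on $j$, the state $w_j$ of an $X$-tail satisfies $\tau^X_l$
iff $l=j$. Hence an original state satisfies $\tau^X_l$, for $l\ge1$, iff
its $E_1$-class has a tail of length $l$. The symmetric statement holds
for $Y$. So the original states satisfy $\mu$, and the translated
registers have the right values there.

No state of an $X$-tail satisfies $\tau_1^Y$. Indeed, an $E_2$-step
followed by an $E_1$-step leads from it only to states of $X$-tails and to
original states, and none of these satisfies $[Y]q$. Symmetrically, no
state of a $Y$-tail satisfies $\tau^X_1$. Thus $\mu$ defines $W\times W$,
on which $E_1$ and $E_2$ are unchanged. It follows that
$\mu\wedge\theta^*$ is true at $(c_0,c_0)$.
\end{proof}

\begin{theorem}[Classification]\label{thm:class}
Let $\Omega$ be a signature. The problem $\SAT(\Omega,d,v)$ is in \cc{P}
if $d$ and $v$ are both finite, and is \cc{NP}-complete if $d\le1$ and
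$v=\infty$. The other cases are given by the table, in which every entry
except \cc{P} denotes completeness under polynomial-time reductions.
\begin{center}
\begin{tabular}{c|ccc}
Kind of $\Omega$ & $d=v=\infty$ & $2\le d<\infty$, $v=\infty$ &
  $d=\infty$, $1\le v<\infty$\\ \hline
I   & \cc{NP} & \cc{NP} & \cc{P}\\
II  & \cc{PSpace} & \cc{NP} & \cc{PSpace}\\
III & \cc{PSpace} & \cc{PSpace} & \cc{PSpace}\\
IV  & \cc{ExpTime} & \cc{ExpTime} & \cc{ExpTime}
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:pspace} and
Lemmas~\ref{lem:np} and~\ref{lem:p}. For $v=\infty$, \cc{NP}-hardness comes
from propositional logic. If $X,Y\in\Omega$ are incomparable, then
by~\eqref{eq:label} and Lemma~\ref{lem:cover} a formula in $X,Y$ is
satisfiable iff it is satisfiable with $X,Y$ read as two independent
\textbf{S5} modalities. That problem is \cc{PSpace}-hard even with one
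atom~\cite{Hal95}. This gives the lower bounds for kinds II and III when
$d=\infty$. Lemmas~\ref{lem:covered} and~\ref{lem:fork} give the rest.
\end{proof}

\subsection{Optimality of the exponent}

To match Theorem~\ref{thm:upper}, we must simulate $2^m$ steps of a RAM by
a formula with $N=m+O(\sqrt m)$. The usual simulations lose a constant
factor twice: in passing from time to alternating space, and in passing
from alternating space to formulae. The next two lemmas avoid these
losses. The first two steps of the first proof follow the method
of~\cite{HKO23,Hea23}. We give the details because we need an exact space
bound.

Call an alternating machine \emph{$s$-compact} if, besides its read-only
input, it has a \emph{main tape} of $s$ cells over the alphabet $\{0,1\}$,
and its other work tapes have $O(\sqrt s)$ cells.

\begin{lemma}\label{lem:ram}
Suppose a RAM decides a language $L$ in time $O(2^m)$ on inputs of length
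$m$. Then $L$ is accepted by an $s$-compact alternating machine with
$m\le s\le m+O(\sqrt m)$.
\end{lemma}

\begin{proof}
We may assume that $m$ is large. Put $b=\lceil\sqrt m\rceil$, $Q=2^b$,
$r=b+1$ and $s=rb$. Numbers below $Q^r$ will be written with $r$ digits in
base $Q$.

\smallskip\noindent\emph{Step 1: reading each record once.}
Pass to a RAM with $O(m)$-bit words. Keep its memory at the leaves of a
binary tree of height $O(m)$, with null pointers for untouched subtrees.
To access a register, read the nodes on the path to its leaf into a
scratch area. Then create fresh nodes for the whole path, from the leaf up
to a new root. The old nodes have left the tree, so no node is read twice.

Divide this computation into $T\le2^m m^{O(1)}$ steps, each of which reads
at most one node and creates at most one. Let $\sigma_t$ record the time
$t$, the processor state, the root pointer, the scratch area and the node
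just created, if any. The pointer to that node is the number $t$. The
input is placed in the scratch area of $\sigma_0$ and is first copied to
memory. Each $\sigma_t$ has length $m^{O(1)}$.

For $t<T$, put $\pi(t)=2t'$ if the step from $\sigma_t$ reads the node
with pointer $t'$, and $\pi(t)=2t+1$ if it reads no node. Then $\pi$ is
injective and $\pi(t)\le2t+1<Q^r$. In polynomial time one can compute
$\pi(t)$ from $\sigma_t$, and $\sigma_{t+1}$ from $\sigma_t$ and
$\sigma_{\lfloor\pi(t)/2\rfloor}$.

\smallskip\noindent\emph{Step 2: routing the reads.}
A \emph{cell} is a pair of a \emph{tag} of $O(b)$ bits and an $r$-digit
\emph{name}. A \emph{move} adds a given string to the tag, bitwise modulo
$2$, and adds a given number modulo $Q$ to a given digit of the name. It
may then add $\pm1$ to the name modulo $Q^r$, or rotate the bits of the
name one place to the right. A move is a permutation of the cells and has
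a description of $O(b)$ bits. It can be performed or undone in place with
$O(b)$ extra space.

We construct a \emph{walk} $\kappa_0,\ldots,\kappa_M$ of distinct cells,
and \emph{words} $\omega(\kappa_i)$ of length $Q^{O(1)}$, with the
following properties.
\begin{enumerate}
\item[(W1)] The first $O(b)$ bits of a word form its \emph{header}. The
header of $\omega(\kappa_M)$ gives the answer of the RAM. For $i<M$, the
header of $\omega(\kappa_i)$ says ``running'' and describes moves
$\lambda_i,\eta_i$ such that $\lambda_i(\kappa_i)=\kappa_{i+1}$ and
$\eta_i(\kappa_i)\in\{\kappa_0,\ldots,\kappa_i\}$.
\item[(W2)] Fixed Turing machines compute, in time $Q^{O(1)}$, the word
$\omega(\kappa_0)$ from the input, and $\omega(\kappa_{i+1})$ from
$\omega(\kappa_i)$ and $\omega(\eta_i(\kappa_i))$.
\end{enumerate}

For $0\le j\le r$, let $y_j(t)$ consist of the first $j$ digits of
$\pi(t)$, and let $c_j(t)$ be the number of $t'<t$ with $y_j(t')=y_j(t)$.
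Since $\pi$ is injective, $c_j(t)<Q^{r-j}$. We write $c_j(t)$ with $r-j$
digits. The concatenation $y_j(t)c_j(t)$ is then a name, and for fixed $j$
it determines $t$. It equals $t$ for $j=0$, and $\pi(t)$ for $j=r$.

The walk has one round for each $t<T$ and ends at $(\mathsf{time};T)$.
Round $t$ starts at $(\mathsf{time};t)$. For $j=0,\ldots,r-1$ in turn, it
visits
\[ (\mathsf{count},j;\ y_j(t)c_j(t)) \quad\text{and then}\quad
   (\mathsf{pass},j,z,l;\ y_j(t)e_l)\ \text{ for } l=0,\ldots,r-j . \]
Here $z$ is digit $j+1$ of $\pi(t)$. The string $e_l$ is $c_j(t)$ with its
last $l$ digits replaced by those of $c_{j+1}(t)$, the latter padded with
a leading zero. Next the round visits $(\mathsf{fetch};\pi(t))$. It then
returns, in reverse order, through copies of its $\mathsf{count}$ and
$\mathsf{pass}$ cells whose tags carry an extra mark. This brings it to a
cell with name $t$, from which it moves to $(\mathsf{time};t+1)$. Apart
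from this last increment, consecutive names differ in at most one digit.
So every step is a move.

The cells of one round have different tags. Each $\mathsf{time}$,
$\mathsf{count}$ or $\mathsf{fetch}$ cell determines its round. Suppose
that rounds $t<t'$ share a $\mathsf{pass}$ cell with parameters $j,z,l$.
Then $y_{j+1}(t)=y_{j+1}(t')$, and $c_j(t)$ and $c_j(t')$ agree outside
their last $l$ digits. Hence
\[ 0<c_{j+1}(t')-c_{j+1}(t)\le c_j(t')-c_j(t)<Q^l . \]
But $c_{j+1}(t)$ and $c_{j+1}(t')$ have the same last $l$ digits, which is
a contradiction. The same arguments apply to the marked copies. So all
cells of the walk are distinct.

Besides its header, a word records the position in the round, $\sigma_t$,
and the numbers $c_j(t)$ found so far. From the $\mathsf{fetch}$ cell
onwards it also records $\sigma_{t+1}$. At the unmarked $\mathsf{count}$
cell of level $j$ it contains a table which gives, for each digit $z'$,
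the number of $t'\le t$ with $y_{j+1}(t')=y_j(t)z'$.

To compute this table, take the zero table if $c_j(t)=0$. Otherwise take
the table of the cell with the same tag whose name is smaller by one; that
cell was visited in an earlier round. The entry for $z$ is $c_{j+1}(t)$.
Record it, and increase it by one. On entering the $\mathsf{fetch}$ cell,
compute $\sigma_{t+1}$ using the word of
$(\mathsf{time};\lfloor\pi(t)/2\rfloor)$.

In both cases the cell consulted is obtained from the preceding cell of
the walk by one move: change the tag and at most one digit, then subtract
one or rotate. (To halve $\pi(t)$, make its last digit even before
rotating.) In all other steps let $\eta_i$ be the identity. The recorded
data determine the next header. This establishes (W1) and (W2).

\smallskip\noindent\emph{Step 3: the alternating machine.}
By the standard conversion of Turing machines into circuits, the two maps
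in (W2) have Boolean circuits of size $Q^{O(1)}$ and fan-in two, whose
gates and wires can be computed in space $O(b)$. An alternating machine
verifies the value of a gate by guessing values for its inputs that yield
this value, and verifying these universally.

Our machine verifies claims of the form ``$\kappa$ is on the walk, and bit
$i$ of $\omega(\kappa)$ is $\beta$''. It keeps the name of $\kappa$ on the
main tape. If $\kappa=\kappa_0$, it uses the first circuit. Otherwise it
guesses moves $\lambda,\eta$, replaces $\kappa$ by
$\kappa'=\lambda^{-1}(\kappa)$, and universally verifies:
\begin{enumerate}
\item[(a)] for each header bit, the claim that $\omega(\kappa')$ has there
the value prescribed by ``running'', $\lambda$ and $\eta$;
\item[(b)] that output $i$ of the second circuit is $\beta$, where the
value of an input gate is treated as a claim about $\kappa'$ or about
$\eta(\kappa')$.
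\end{enumerate}
The machine never returns to an earlier claim. So it needs just one name
and $O(b)$ further bits, and it is $s$-compact.

Every true claim has a finite accepting tree, by induction along the walk.
Conversely, every claim with a finite accepting tree is true, by induction
on the height of the tree. Indeed, (a) gives $\kappa'=\kappa_j$ for some
$j<M$, with $\lambda=\lambda_j$ and $\eta=\eta_j$. Thus
$\kappa=\kappa_{j+1}$, and (b) gives the value of the bit. To accept $L$,
the machine guesses a cell and verifies that its header says ``accept''.
\end{proof}

In the next lemma each bit of the main tape costs just one modal
subformula. The bit is represented by a knowledge formula of one agent, so
it is automatically preserved along the relation of every coalition
containing that agent.

\begin{lemma}\label{lem:compact}
Fix an $s$-compact alternating machine, where $s$ is at least the input
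length. From an input, the number $s$, and $r$ with $1\le r\le s$, one can
compute in time $s^{O(1)}$ a formula $\theta$ that is satisfiable iff the
machine does not accept. The formula uses only operators $\DD A$, has
$r+3$ agents and modal depth $3$, and satisfies
\[ s\le N\le s+2s/r+O(r+\sqrt s). \]
\end{lemma}

\begin{proof}
Pad the main tape and cut it into blocks $x_1,\ldots,x_r$ of
$b=\lceil s/r\rceil$ bits. Write a configuration as
$x=(x_1,\ldots,x_r,h)$, where $h$ codes the control state, the head
positions and the other work tapes in $O(\sqrt s)$ bits. A step changes
only $h$ and the scanned block, whose index we denote by $j(h)$; put
$j(h)=1$ if $h$ is not a valid code. Let $g_e(x)$ be the contents of that
block and of $h$ in $f_e(x)$. We use one more register $y$, with $b+|h|$
bits.

The agents are the $r+2$ register names $x_1,\ldots,x_r,h,y$ and a further
agent $o$. The atoms are $p$ and $q_1,\ldots,q_{|y|}$. \emph{Bit $i$ of
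register $\rho$ is the formula $\DD\rho q_i$.} Put
\begin{align*}
\alpha_e&=\neg\DD{\Sigma\setminus\{y\}}\neg\big(\neg p\wedge y=g_e(x)\big)
  &&(e=0,1),\\
\beta_j&=\neg\DD{\Sigma\setminus\{x_j,h\}}\neg\big(p\wedge(x_j,h)=y\big)
  &&(1\le j\le r),
\end{align*}
and
\[ \theta=p\wedge(x=c_0)\wedge\DD o\Big(
   \big(p\to\trap(x,\alpha_0,\alpha_1)\big)\wedge
   \bigwedge_{j=1}^r\big((\neg p\wedge j(h)=j)\to\beta_j\big)\Big). \]
There are $rb+|h|+|y|$ register bits, $r+3$ other modal subformulae and
$|y|+1$ atoms. This gives the bounds on $N$.

Suppose $\theta$ is true at a state, and let $K$ be its $R_o$-class. The
coalitions displayed in $\alpha_e$ and $\beta_j$ contain $o$, so the
witnesses of these formulae stay in $K$. A step along $R_A$ preserves
every register in $A$. Consider a state of $K$ satisfying $p$, $x=c$ and
$\alpha_e$. The witness of $\alpha_e$ satisfies $\neg p$, $x=c$ and
$y=g_e(c)$. From there, $\beta_{j(h)}$ leads to a state satisfying $p$ and
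$x=f_e(c)$. Hence the values of $x$ at the states of $K$ satisfying $p$
form a trap containing $c_0$.

Conversely, let $W$ be such a trap. The \emph{main states} of our model
are the triples $(x,y,1)$ with $x\in W$ and $y$ arbitrary, and the triples
$(x,g_e(x),0)$ with $x,f_e(x)\in W$. The last coordinate gives the value
of $p$, and all $q_i$ are true at main states. For each register $\rho$
and each possible value $w$ of it, add a state $(\rho,w)$ at which $q_i$
is true iff $i\le|w|$ and bit $i$ of $w$ is $1$.

Let the main states form one $R_o$-class. Let the $R_\rho$-class of
$(\rho,w)$ consist of that state and the main states whose
$\rho$-component is $w$. All other classes are singletons, and $R_A$ is
defined by intersection. At a main state, $\DD\rho q_i$ is true iff bit
$i$ of the $\rho$-component is $1$. If $f_e(x)\in W$, then $(x,g_e(x),0)$
witnesses $\alpha_e$ at $(x,y,1)$, and $(f_e(x),g_e(x),1)$ witnesses
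$\beta_{j(h)}$ at $(x,g_e(x),0)$. So $\theta$ is true at every state
$(c_0,y,1)$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
The following hold for \cmael, even for formulae of modal depth at most
$3$ without common knowledge operators.
\begin{enumerate}
\item There is a constant $c$ such that no deterministic RAM decides
satisfiability in time $2^{N-c\sqrt N}n^{O(1)}$ when the agents are part
of the input.
\item For a fixed number $k\ge4$ of agents and
$0<\alpha<(k-3)/(k-1)$, no deterministic RAM decides satisfiability in
time $2^{\alpha N}n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the hierarchy theorem for RAMs~\cite{CR73}, if $T_2$ is
time-constructible and $T_1\log T_1=o(T_2)$, then some language is
decidable in time $O(T_2)$ but not in time $O(T_1)$. Fix a language $L$
decidable in time $O(2^m)$ but not in time $O(2^{m-\sqrt m})$.
Lemmas~\ref{lem:ram} and~\ref{lem:compact} reduce the complement of $L$ to
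satisfiability in time $m^{O(1)}$.

For the first claim take $r=\lceil\sqrt s\rceil$. Then
$m\le N\le m+c'\sqrt m$ for a constant $c'$. With $c=c'+2$, a machine as
in the claim would decide $L$ in time $2^{m-2\sqrt m}m^{O(1)}$, contrary
to the choice of $L$.

For the second claim take $r=k-3$. Then
$N\le\frac{k-1}{k-3}\,m+O(\sqrt m)$. A machine as in the claim would
decide $L$ in time $O(2^{(1-\varepsilon)m})$ for some $\varepsilon>0$,
which is again impossible.
\end{proof}

\section{Concluding remarks}

With the agents part of the input, the deterministic RAM complexity of
\cmael-satisfiability is $2^N$, up to a factor $2^{O(\sqrt N)}n^{O(1)}$.
Among the fragments given by a finite signature, those with a fork are
\cc{ExpTime}-complete and all others are in \cc{PSpace}, whether or not
they contain common knowledge.

For a fixed number of agents, Theorems~\ref{thm:upper}
and~\ref{thm:lower} leave a gap in the exponent, which tends to zero as
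the number of agents grows. Both of our procedures rely on the symmetry of
the epistemic relations. It would be interesting to find the corresponding
bounds for logics of belief, and for the combination with strategic
operators envisaged in~\cite{GS09}.

\appendix
\section{Examples}

\begin{example}
The formula $\theta=\CC{ab}p\wedge\CC{bc}p\wedge\neg\CC{ac}p$, taken
from~\cite{GS09}, has a signature of kind III. The root $t$ has the single
eventuality $\CC{ac}p$. Rule \textbf{(T)} gives it two children, with
types
\[ u_0=\{p\mapsto1,\ \CC{ac}p\mapsto0\},\qquad
   u_1=\{p\mapsto0,\ \CC{ac}p\mapsto0\}. \]
Their eventuality is inherited, so these three nodes form an open tree
tableau. No single step leads from $t$ to $u_0$, since $\sim_a$ preserves
$\CC{ab}p$ and $\sim_c$ preserves $\CC{bc}p$. The path of
Lemma~\ref{lem:forget} discards the first formula by a $c$-step and the
second by an $a$-step.
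\end{example}

\begin{example}
The formula $\theta=\DD a(\neg\DD{ab}p\wedge\neg\DD{ac}p)$ contains a
fork. It is true in a one-state model where $p$ is false. For $X=\DD{ab}$
and for $X=\DD{ac}$ we have $\sub(\theta)_X=\sub(\theta)$, so
\textbf{(T)} never shrinks the domain. Every node then gives $\theta$ the
value $1$ and has both $\DD{ab}p$ and $\DD{ac}p$ as eventualities, at
least one of them pending. Hence $\theta$ has no open tree tableau, which
shows that the first statement of Theorem~\ref{thm:pspace} needs its
hypothesis. The elimination procedure keeps the type of the one-state
model and reports that $\theta$ is satisfiable.
\end{example}

\end{document}
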